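# The Straight Line Complexity of a Non-Interior Neighborhood of the Central Path for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many line segments are needed to pass from the central path of a linear complementarity problem to a solution without leaving the non-interior neighborhood of Burke and Xu. For interior neighborhoods this number can be exponential in the dimension $n$, even for linear programs. For the Burke–Xu neighborhood of any fixed width, we show that $O(n^{3/2}\log n)$ segments suffice for every monotone problem that has a central path, whatever the data. Some monotone problems require $\Omega(n^{3/2})$ segments, and non-monotone $P$ matrix problems can require exponentially many. The short path is built from a known solution, so the upper bound describes the geometry of the neighborhood and is not an algorithm.

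## 1 Introduction

This paper concerns the geometry of non-interior path following for the linear complementarity problem with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$:

**LCP$(q,M)$:** Find $z=(x,y)$ in the affine space $\mathcal A:=\{(x,y): y=Mx+q\}$ such that
$$x\ge0,\qquad y\ge0,\qquad x^Ty=0.$$

We write $S$ for the solution set. The problem is *monotone* if $M$ is positive semi-definite, not necessarily symmetric. This case includes linear and convex quadratic programming. The *central path* $\mathcal C$ consists of the positive points of $\mathcal A$ whose products $x_iy_i$ all have the same value $\mu>0$. Interior point methods follow it within sets such as
$$\mathcal N_s(\alpha):=\{z\in\mathcal A:\ z>0,\ \|(x_iy_i-\mu)_{i=1}^n\|\le\alpha\mu\text{ for some }\mu>0\}.$$

Burke and Xu [4] proposed a different neighborhood, based on Kanzow's function [8]
$$\psi_\mu(a,b)=a+b-\sqrt{a^2+b^2+2\mu}.$$
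If $\Psi_\mu(z)$ denotes the vector with entries $\psi_\mu(x_i,y_i)$, their neighborhood is
$$\mathcal N(\beta):=\{z\in\mathcal A:\ \|\Psi_\mu(z)\|^2\le\beta\mu\text{ for some }\mu>0\}.$$
Its points need not be non-negative. They used it to prove the global linear convergence of a smoothing method for a class of problems that includes all those with a $P$ matrix. Since $\|\Psi_\mu(z)\|^2/\mu\to2n$ as $\mu\to\infty$, we have $\mathcal N(\beta)=\mathcal A$ for $\beta>2n$. Only the range $0<\beta\le 2n$ is of interest here.

What is gained by this change of neighborhood? A natural measure is the least number of segments in a polygonal path that leads from a central point to a solution inside the neighborhood. Following Allamigeon, Dadush, Loho, Natura, and Végh [2], we call this the *straight line complexity*. It bounds from below the number of steps of any method that moves along segments in the neighborhood.

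For interior neighborhoods a good deal is known. Allamigeon, Benchimol, Gaubert, and Joswig [1] constructed linear programs that require $2^{\Omega(n)}$ segments, even in the wide interior neighborhood. The obstruction persists for all self-concordant barriers [3]. In the other direction, the general upper bounds for linear programs either involve the data, as in the work of Vavasis and Ye [12], or are exponential in $n$ [2].

The complexity results for smoothing methods concern particular algorithms. Xu and Burke [13] obtained a polynomial bound by keeping the iterates positive. Hotta, Inaba, and Yoshise [7] gave a bound that is polynomial in the reciprocal of the tolerance $\epsilon$. The bound of Burke and Xu [5] for $P$ matrices depends on a condition number. Recently Dai, Diao, Liu, and Zhang [6] obtained $O(\sqrt\nu\log(1/\epsilon))$ iterations for symmetric cone programs of rank $\nu$, using a neighborhood defined by a local metric. To our knowledge, the straight line complexity of $\mathcal N(\beta)$ has not been studied.

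We show that the exponential obstruction disappears in $\mathcal N(\beta)$, however small the fixed width $\beta$ may be. For a monotone problem, every central point can be joined to every solution by $O(n^{3/2}\log n)$ segments, with $\mu$ non-increasing along the way (Theorem 3.3). The implied constant depends only on $\beta$, and no non-degeneracy is assumed. In particular, the bound applies to the linear programs of [1]. The exponent $3/2$ is best possible for monotone problems (Theorem 4.3). For $P$ matrices, $2^{n-\beta/2-2}$ segments can be necessary (Theorem 4.4).

The short path leaves the central path. It follows the central points of a strongly monotone problem, obtained by regularizing both $x$ and $y$ about a moving anchor. Regularization in both variables goes back to Rockafellar's proximal method of multipliers [11]. The division of a path into short curved pieces and long straight ones is due to Vavasis and Ye [12]. The new observation is that $\mathcal N(\beta)$ has room for a regularization of strength $\beta/(100n)$, regardless of the data, and this removes the condition number from such a division. The result is similar in spirit to Natura's strongly polynomial bound on the circuit diameter of polyhedra [10]. Our lower bounds use the folding property of Murty's matrix [9], which also serves as a test matrix in [4].

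Section 2 introduces the regularized centers, and Section 3 assembles them into a short path. Section 4 contains the lower bounds, and Section 5 lists some remaining questions.

Norms are Euclidean unless a subscript says otherwise, $e$ is a vector of ones, and $a_+=\max\{a,0\}$. We put $\tau=\sqrt\mu$. For $z=(x,y)$ and $z'=(x',y')$ we write
$$\langle z,z'\rangle:=x^Ty'+y^Tx'.$$
The proofs use one result from the literature. If $M$ is a $P$ matrix, in particular if it is positive definite, then for every $q$ and every $\mu>0$ there is exactly one central point with parameter $\mu$ ([8, Corollary 3.9]; see also [4, Theorem 2.3]).

## 2 Regularized Centers

We first collect some elementary facts about the smoothing function.

**Lemma 2.1** *Let $\tau>0$, $\mu=\tau^2$, and $h=\psi_\mu(a,b)$.*

1. *The function $\psi_\mu$ is Lipschitz with constant $5/2$, and $h=\tau\psi_1(a/\tau,b/\tau)$.*
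2. *If $a,b>0$ and $ab=(1+\epsilon)\tau^2$ with $\epsilon\ge0$, then $0\le h\le\min\{a,b\}$ and $h\le\tau\min\{\epsilon,\sqrt\epsilon\}$.*
3. *We have $a>h$, $b>h$, and $(a-h)(b-h)=\tau^2+h^2/2$. Moreover,*
$$|\min\{a,b\}|\le2|h|+\min\{\tau,\ \tau^2/|a-b|\}.\tag{2.1}$$

**Proof** Let $r=\sqrt{a^2+b^2+2\mu}$. The gradient of $\psi_\mu$ is $(1,1)-(a,b)/r$, whose norm is at most $\sqrt2+1$. The scaling identity is immediate.

For Part 2, assume $a\ge b$. We have $\psi_\mu(a,\tau^2/a)=0$, and the partial derivative in the second variable lies in $(0,1)$ when that variable is positive. Hence
$$0\le h\le b-\tau^2/a=\epsilon\tau^2/a.$$
Now use $a\ge\tau\sqrt{1+\epsilon}$.

For Part 3, note that $a-h=r-b>0$ and $b-h=r-a>0$. Squaring $a+b-h=r$ gives the identity. Thus $p:=\min\{a,b\}-h$ is positive and $p(p+|a-b|)=\tau^2+h^2/2$. The left side increases with $p$, and it is at least $\tau^2+h^2$ at both $p=|h|+\tau$ and $p=|h|+\tau^2/|a-b|$. This gives (2.1). □

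**Remark** The segments joining consecutive iterates of the algorithm in [4, Section 3] lie in $\mathcal N(2\beta)$. Indeed, let $h$ and $h'$ be the values of $\Psi_\mu$ before and after a damped Newton step. By the concavity of $\psi_\mu$, the $i$th entry of $\Psi_\mu$ stays between $\min\{h_i,h_i'\}$ and $|h_i|$ along the step. Therefore $\|\Psi_\mu\|^2\le\|h\|^2+\|h'\|^2\le2\beta\mu$.

For the rest of this section and in Section 3, $M$ is positive semi-definite and $0<\beta\le2n$. Set
$$\delta:=\frac{\beta}{100n},\qquad K:=\frac{20n}{\sqrt\beta},\qquad\gamma:=\max\{\beta,\sqrt\beta\}.$$
For $w=(p,s)\in\mathbb R^{2n}$ let $\Lambda w:=(p-\delta s,\ s-\delta p)$, and define the subspace
$$W:=\{(p,s):\ s-\delta p=M(p-\delta s)\}.$$
If $w\in W$, then $\Lambda w$ is parallel to $\mathcal A$. Monotonicity gives
$$0\le(p-\delta s)^T(s-\delta p)=(1+\delta^2)p^Ts-\delta\|w\|^2,$$
and so
$$p^Ts\ge\tfrac\delta2\|w\|^2\qquad\text{for all }w=(p,s)\in W.\tag{2.2}$$
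We call $c=(a,b)\in\mathbb R^{2n}$ an *anchor* if $c\ge0$ and $a^Tb\le n$.

**Proposition 2.2** *For each $c\in\mathbb R^{2n}$ there is a unique $w(c)\in W$ such that the point*
$$\hat z(c)=(\hat x,\hat y):=c+w(c)$$
*is positive and satisfies $\hat x_i\hat y_i=1$ for all $i$. The map $c\mapsto w(c)$ is continuous. If $c$ is an anchor, then*
$$\langle c,\hat z(c)\rangle\le2n\qquad\text{and}\qquad\|w(c)\|\le K.\tag{2.3}$$

**Proof** The space $W$ is the graph of $M_\delta:=(I+\delta M)^{-1}(M+\delta I)$, which is positive definite by (2.2). With $c=(a,b)$, the point $\hat z(c)$ is the central point of LCP$(b-M_\delta a,M_\delta)$ with parameter $1$. It therefore exists and is unique. Continuity follows from the implicit function theorem, since $\operatorname{diag}(\hat y)+\operatorname{diag}(\hat x)M_\delta$ is non-singular.

For an anchor, write $w(c)=(p,s)$. Expanding $p^Ts=(\hat x-a)^T(\hat y-b)$ gives
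$$p^Ts+\langle c,\hat z(c)\rangle=n+a^Tb\le2n.$$
Both terms on the left are non-negative. This proves the first bound, and (2.2) yields $\|w(c)\|^2\le4n/\delta=K^2$. □

The vertices of our path will be multiples of the *regularized centers*
$$\zeta(c):=c+\Lambda w(c).$$
For an anchor $c$,
$$\|\zeta(c)-\hat z(c)\|=\delta\|w(c)\|\le\delta K=\sqrt\beta/5.\tag{2.4}$$

**Definition 2.3** *Two anchors $c$ and $c'$ are linked if $\|\Psi_1\|^2\le\beta/4$ on the segment joining $\hat z(c)$ to $\hat z(c')$.*

Given two anchors, we use $\Delta$ for the change in a quantity from $c$ to $c'$, and put
$$D_i:=-\Delta\hat x_i\,\Delta\hat y_i=\hat x_i\hat y_i'+\hat x_i'\hat y_i-2\ \ge\ 0.$$
For an index set $I$, let $D_I:=\sum_{i\in I}D_i$. The sum over all indices is denoted by $D$.

**Lemma 2.4** *Let $c$ and $c'$ be anchors.*

1. *If they are linked, then $\|\Psi_1\|\le\sqrt\beta$ on the segment joining $\zeta(c)$ to $\zeta(c')$.*
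2. *At every point $(x,y)$ of the segment joining $\hat z(c)$ to $\hat z(c')$, all products $x_iy_i$ are at least $1$, and for every $I$,*
$$\sum_{i\in I}\psi_1(x_i,y_i)^2\le\min\{D_I/4,\ D_I^2/16\}.$$
*In particular, $c$ and $c'$ are linked if $D\le\gamma$.*

**Proof** By (2.4), corresponding points of the two segments are at most $\sqrt\beta/5$ apart. Part 1 thus follows from the Lipschitz bound.

At the convex combination with weights $\theta$ and $1-\theta$, we have $x_iy_i=1+\theta(1-\theta)D_i$. Part 2 of Lemma 2.1 gives
$$\psi_1(x_i,y_i)^2\le\min\{D_i/4,\ D_i^2/16\},$$
and we sum over $I$. □

## 3 A Short Polygonal Path

Fix a central point $z^0=(x^0,y^0)$ with parameter $\mu_0$ and a solution $z^*=(x^*,y^*)$. After dividing $q$, $z$, and $\tau$ by $\sqrt{\mu_0}$, we may assume that $\mu_0=1$. Monotonicity gives
$$0\le(x^0-x^*)^T(y^0-y^*)=n-\langle z^0,z^*\rangle.\tag{3.1}$$

We use two families of anchors. Each moves along a line with some direction $d=(d_x,d_y)$.

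**Family A.** $c(t)=z^*+td$ for $0\le t\le1$, where $d=z^0-z^*$.

**Family B.** $c(t)=td$ for $t\ge1$, where $d=z^*$.

These points are non-negative. In Family A, (3.1) gives
$$a^Tb=t^2n+t(1-t)\langle z^0,z^*\rangle\le n,$$
while in Family B we have $a^Tb=0$. So all of them are anchors. Note also that $w(z^0)=0$, whence $\zeta(z^0)=\hat z(z^0)=z^0$.

The first lemma bounds the cost of doubling $t$.

**Lemma 3.1** *In either family, let $[t,2t]$ be an interval of parameters with $t>0$. It can be divided into $k:=\lceil\sqrt{2n/\gamma}\,\rceil$ subintervals, each of which has linked anchors at its two ends.*

**Proof** Define the continuous function
$$f(u):=u\,d_x^Td_y-\langle d,\hat z(c(u))\rangle.$$
For parameters $u<u'$, the vector $\Delta w=\Delta\hat z-\Delta u\,d$ lies in $W$. By (2.2),
$$0\le(\Delta\hat x-\Delta u\,d_x)^T(\Delta\hat y-\Delta u\,d_y)=-D+\Delta u\,\Delta f.\tag{3.2}$$
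Since $D\ge0$, the function $f$ is non-decreasing.

We claim that $-2n/u\le f(u)\le0$. In both families, $d_x^Td_y\ge0$ and $ud\le c(u)$. Since $\hat z>0$, the lower bound follows from (2.3). In Family B the upper bound is clear. In Family A it follows from
$$f(u)\le f(1)=(n-\langle z^0,z^*\rangle)-(2n-\langle z^0,z^*\rangle)=-n.$$

Consequently, the continuous increasing function $u\mapsto u/t+tf(u)/(2n)$ grows by at most $2$ on $[t,2t]$. Divide this interval into $k$ pieces on each of which it grows by at most $2/k$. On each piece, the arithmetic–geometric mean inequality gives
$$\frac{\Delta u}{t}\cdot\frac{t\,\Delta f}{2n}\le\frac1{k^2}.$$
By (3.2), $D\le2n/k^2\le\gamma$, and Lemma 2.4 applies. □

The number of doublings cannot be bounded in terms of $n$. The next lemma lets us skip most of them. Set
$$R:=16n^2K/\beta=320\,n^3\beta^{-3/2},$$
and observe that $R\ge2K\ge2$. A parameter interval $[t,t']$, with $t'\le1/2$ in the case of Family A, is *quiet* if each of the $2n$ entries $d_j$ of $d$ is of one of two kinds:

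- *large*, meaning $t|d_j|\ge R$;
- *small*, meaning $t'|d_j|\le1/R$.

**Lemma 3.2** *The anchors at the two ends of a quiet interval are linked.*

**Proof** If $d_j$ is large, then $c_j(u)\ge u|d_j|\ge R$ throughout the interval. This is clear when $d_j>0$. When $d_j<0$ we are in Family A, where $c_j(u)=z_j^0+(1-u)|d_j|$ and $u\le1/2$.

Let $J$ be the set of $i$ for which $(d_x)_i$ or $(d_y)_i$ is large, and let $I$ be its complement. Write $c=(a,b)$ and $w=(p,s)$. By (2.3), $|\Delta p_i|\le2K$ and $|\Delta s_i|\le2K$ for all $i$.

Consider $i\in J$. By symmetry we may assume that $(d_x)_i$ is large. At both ends of the interval we have $a_i\ge R$, and hence
$$0\le b_i\le n/R,\qquad\hat x_i\ge R-K\ge R/2,\qquad0<\hat y_i\le2/R.\tag{3.3}$$
It follows that $|s_i|=|\hat y_i-b_i|\le2n/R$ at both ends. Therefore $\Delta p_i\,\Delta s_i\le8nK/R$.

For $i\in I$ we have $|\Delta a_i|\le1/R$ and $|\Delta b_i|\le1/R$, so
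$$D_i=-(\Delta p_i+\Delta a_i)(\Delta s_i+\Delta b_i)\le-\Delta p_i\,\Delta s_i+5K/R.$$
Since $\Delta p^T\Delta s\ge0$ by (2.2), summation gives
$$D_I\le\sum_{i\in J}\Delta p_i\,\Delta s_i+\frac{5K|I|}{R}\le\frac{8n^2K}{R}=\frac\beta2.$$

Now consider the segment joining the two points $\hat z$. By Lemma 2.4, the indices in $I$ contribute at most $\beta/8$ to $\|\Psi_1\|^2$. By (3.3) and Part 2 of Lemma 2.1, those in $J$ contribute at most $4n/R^2\le n/K^2\le\beta/8$. □

To keep track of the continuation parameter, we lift the neighborhood to
$$\mathcal T(\beta):=\{(z,\tau):\ z\in\mathcal A,\ \tau\ge0,\ \|\Psi_{\tau^2}(z)\|\le\sqrt\beta\,\tau\}.$$
Points with $\tau>0$ project to $\mathcal N(\beta)$, and points with $\tau=0$ project to $S$.

**Theorem 3.3** *Let $M$ be positive semi-definite and $0<\beta\le2n$. Let $z^0\in\mathcal C$ have parameter $\mu_0$, and let $z^*\in S$. Then $\mathcal T(\beta)$ contains a polygonal path from $(z^0,\sqrt{\mu_0})$ to $(z^*,0)$ with at most*
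$$C\,\frac{n^{3/2}\log(2n+1/\beta)}{\max\{\beta^{1/2},\beta^{1/4}\}}$$
*segments, where $C$ is an absolute constant. Along this path $\tau$ is non-increasing, and it is positive except at the last point.*

**Proof** As before, assume $\mu_0=1$. To a parameter $t$ we associate the point
$$P(t):=\begin{cases}(\zeta(c(t)),\ 1)&\text{in Family A},\\ (\zeta(c(t))/t,\ 1/t)&\text{in Family B}.\end{cases}$$
Its first component is $c(t)+\Lambda w$ or $z^*+\Lambda w/t$, respectively, and so belongs to $\mathcal A$. We traverse Family A from $t=1$ down to $t=0$, and then Family B from $t=1$ upward. The starting point is $(z^0,1)$, and the two families meet at $(\zeta(z^*),1)$.

Every point of the segment from $P(t)$ to $P(t')$ has the form $(\tau\zeta,\tau)$, where $\tau>0$ and $\zeta$ is a convex combination of $\zeta(c(t))$ and $\zeta(c(t'))$. If the two anchors are linked, then this segment lies in $\mathcal T(\beta)$, by Lemma 2.4 and the scaling identity.

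*The last segment.* In Family B, choose a power of two $t_1\ge1$ such that $t_1z_j^*\ge R$ for every non-zero entry of $z^*$. Put $w=(p,s)=w(t_1z^*)$. The segment from $P(t_1)$ to $(z^*,0)$ consists of the points $(z^*+\tau\Lambda w,\tau)$ with $0\le\tau\le1/t_1$.

For $\tau>0$, consider the $i$th pair of entries of $z^*/\tau+w$.

- If $x_i^*=y_i^*=0$, this pair is positive with product $1$, so $\psi_1$ vanishes there.
- If $x_i^*>0$, it is obtained from the $i$th pair of $\hat z(t_1z^*)$ by increasing the first entry. The second entry is at most $2/R$, as in (3.3), so $0\le\psi_1\le2/R$.
- The case $y_i^*>0$ is symmetric.

Thus $\|\Psi_1(z^*/\tau+w)\|^2\le4n/R^2\le\beta/4$. By (2.4) and the Lipschitz bound, the whole segment lies in $\mathcal T(\beta)$.

*The count.* In Family A, choose a power of two $t_0\le1/2$ such that $t_0\|d\|_\infty\le1/R$. The interval $[0,t_0]$ is quiet and costs one segment. It remains to traverse $[t_0,1]$ in Family A and $[1,t_1]$ in Family B.

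Divide each of these ranges into dyadic intervals $[2^l,2^{l+1}]$. Call such an interval *busy* if it equals $[1/2,1]$ or meets one of the windows
$$\Big(\frac1{R|d_j|},\ \frac R{|d_j|}\Big),\qquad d_j\ne0.$$
A window meets at most $2\log_2R+2$ dyadic intervals. Hence each family has at most
$$\nu:=4n(\log_2R+1)+1$$
busy intervals. By Lemma 3.1, each of them costs $k$ segments.

The remaining dyadic intervals form at most $\nu+1$ runs of consecutive intervals. The union of a run misses every window, so it is quiet and costs one segment by Lemma 3.2.

Altogether the path has at most $2(\nu k+\nu+2)$ segments. The stated bound follows because $k\le2\sqrt{2n/\gamma}$ and $\log R=O(\log(2n+1/\beta))$. □

**Remark** Of the smoothing function, the proof uses only Parts 1 and 2 of Lemma 2.1. These also hold for $\frac12\big(a+b-\sqrt{(a-b)^2+4\mu}\big)$, by the same argument. The theorem is therefore valid for the corresponding Chen–Harker–Kanzow–Smale neighborhood.

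## 4 Lower Bounds

The bounds in this section hold for all polygonal paths in $\mathcal N(\beta)\cup S$. The parameter $\mu$ may vary arbitrarily along the path.

### 4.1 Murty's Matrix

Let $U$ be the $N\times N$ lower triangular matrix with ones on the diagonal and twos below it. Then $x^TUx=(e^Tx)^2$. Suppose that $y=Ux-b$, and put
$$u_j:=x_j-y_j,\qquad\rho_j:=\min\{x_j,y_j\}.$$
We have $x_j=(u_j)_++\rho_j$, and hence
$$u_j=b_j-2\sum_{l<j}x_l,\qquad u_{j+1}=(b_{j+1}-b_j)-|u_j|-2\rho_j.\tag{4.1}$$
Near complementarity, each row thus applies an absolute value to the output of the previous one. The next lemma says that a single segment cannot pass across the resulting fold.

**Lemma 4.1** *Let $E$ be an affine function that is positive on a line segment, and suppose that $|\rho_j|\le E/200$ on that segment. Then the segment does not contain both a point with $u_j\ge E/4$ and a point with $u_j\le-E/4$.*

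**Proof** At a point of the first kind, $x_j\ge(\frac14-\frac1{200})E$ and $y_j\ge-E/200$. At a point of the second kind, the roles of $x_j$ and $y_j$ are exchanged. Take the convex combination of two such points in which each contributes half of the value of $E$. There $\rho_j\ge\frac12(\frac14-\frac1{100})E$, a contradiction. □

### 4.2 Monotone Problems

Let $\beta\ge1$, $\epsilon=10^{-5}$, and $n\ge(25/\epsilon)^2\beta$. Put
$$k=\lfloor\epsilon\sqrt{n/\beta}\rfloor\ge25,\qquad r=k^2,\qquad N=r+k,\qquad m=n-N\ge n/2.$$
Define $g,t\in\mathbb R^N$ by
$$g_j=1,\quad t_j=16^{r-j}\quad(1\le j\le r),\qquad\quad g_{r+i}=1+i/k,\quad t_{r+i}=0\quad(1\le i\le k).$$
Our problem has complementary pairs $(\xi,\eta)\in\mathbb R^{2m}$ and $(x,y)\in\mathbb R^{2N}$, related by
$$\eta=\xi+\frac{g^Tx}{\sqrt m}\,e,\qquad y=Ux-\omega g+t,\qquad\text{where }\ \omega:=\frac{e^T\xi}{\sqrt m}.\tag{4.2}$$

The quadratic form of its matrix is $\|\xi\|^2+(e^Tx)^2$, so the matrix is positive semi-definite. A null vector of a principal submatrix must have zero $\xi$ part. It then vanishes, because $U$ is triangular with unit diagonal. The matrix is therefore also a $P$ matrix, and the unique solution has $(\xi,x)=0$.

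The three blocks have separate roles. The variables $\xi$ force $\omega$ to be much larger than $\tau$. The first $r$ rows of $U$ produce a signal that oscillates $r$ times as $\omega$ decreases. The last $k$ rows make each oscillation cost $\Omega(k)$ segments.

**Lemma 4.2** *At every point of $\mathcal N(\beta)$ for the problem (4.2), the following hold.*

1. *We have $\omega>\sqrt m\,\tau/20$ for every $\tau>0$ with $\|\Psi_{\tau^2}\|^2\le\beta\tau^2$. Moreover, $|\rho_j|\le\omega/(200k)$ for all $j$.*
2. *If $\omega\in\{4t_j,8t_j\}$ for some $j\le r$, then*
$$\Big|\sum_{l\le r}x_l-(\omega-t_j)\Big|\le\frac\omega{100}.$$

**Proof** Put $T=\sqrt m\,\tau$. Let $h'$ and $h$ be the parts of $\Psi_{\tau^2}$ belonging to $(\xi,\eta)$ and $(x,y)$, respectively. Since $N\le2k^2\le4\epsilon^2m/\beta$, we have
$$\|h\|_1\le2\epsilon T,\qquad N\tau^2\le4\epsilon^2T^2,\qquad k\sqrt\beta\,\tau\le2\epsilon T.\tag{4.3}$$

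*Part 1.* Suppose that $\omega\le T/20$. Let $j$ be the last index with $y_j\le T/10$, or let $j=0$ if there is none. If $j\ge1$, then
$$x_j+2\sum_{l<j}x_l=y_j+g_j\omega-t_j\le T/5.$$
Since $x_l\ge-|h_l|$ for all $l$, in either case we obtain
$$\sum_{l\le j}(x_l)_+\le T/5+2\sum_{l\le j}|h_l|.$$
For $l>j$ we have $y_l-h_l\ge T/20$. The identity in Part 3 of Lemma 2.1 then gives
$$x_l\le|h_l|+20(\tau^2+h_l^2/2)/T\le2|h_l|+20\tau^2/T.$$
By (4.3),
$$\sum_l(x_l)_+\le(\tfrac15+4\epsilon+80\epsilon^2)T\le T/4.$$
It follows that $g^Tx\le T/2$, and so $\eta_i\le\xi_i+\tau/2$ for all $i$.

The numbers $\xi_i-h_i'$ and $\eta_i-h_i'$ are positive, with product at least $\tau^2$. Therefore $\xi_i-h_i'\ge\tau/2$. Summing over $i$ gives
$$\omega\ge T/2-\|h'\|\ge T/2-2\epsilon T,$$
a contradiction.

Thus $T<20\omega$. By (2.1) and (4.3),
$$|\rho_j|\le3\sqrt\beta\,\tau\le120\epsilon\,\omega/k\le\omega/(200k).$$

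*Part 2.* We show by induction on $l\le r$ that $u_l\le-\omega/4$ for $l\ne j$, and that $u_j\ge\omega/4$. Suppose this is known for all indices below $l$, where $l\le r+1$. By (2.1), (4.3), and Part 1,
$$\sum_{i<l}|\rho_i|\le2\|h\|_1+4N\tau^2/\omega\le(80\epsilon+6400\epsilon^2)\,\omega\le\omega/100.$$

If $l\le j$, then $x_i=\rho_i$ for $i<l$, so $u_l$ is within $\omega/50$ of $\omega-t_l$. The claim for $l$ follows, since $t_l\ge2\omega$ for $l<j$ and $t_j\le\omega/4$.

If $l>j$, then $x_j=u_j+\rho_j$, and (4.1) gives
$$\sum_{i<l}x_i=\omega-t_j-\sum_{i<j}\rho_i+\sum_{j\le i<l}\rho_i.$$
This is within $\omega/100$ of $\omega-t_j$. For $l\le r$ it follows that
$$u_l\le-\omega+2t_j+\omega/50\le-\omega/4,$$
which completes the induction. The case $l=r+1$ is the assertion. □

**Theorem 4.3** *There are absolute constants $c_0,C_0>0$ with the following property. For $\beta\ge1$ and $n\ge C_0\beta$, there is an LCP of order $n$, whose matrix is a positive semi-definite $P$ matrix, such that every polygonal path in $\mathcal N(\beta)\cup S$ from a central point with sufficiently large parameter to the solution has at least $c_0(n/\beta)^{3/2}$ segments.*

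**Proof** Take the problem (4.2). On $\mathcal N(\beta)$, define
$$E=\frac\omega k,\qquad v_i=\frac{u_{r+i}}E\quad(1\le i\le k),\qquad\sigma=\frac2\omega\sum_{l\le r}x_l-1.$$
By (4.1) and Lemma 4.2,
$$v_1=1-k\sigma,\qquad\big|v_{i+1}-(1-|v_i|)\big|\le\tfrac1{100}\quad(1\le i<k).\tag{4.4}$$
Let $\iota$ be the least $i$ with $v_i>-1/4$, or let $\iota=k+1$ if there is none.

We claim that $\iota$ varies by at most one on any segment contained in $\mathcal N(\beta)$. Suppose that $\iota=i$ at one point and $\iota\ge i+2$ at another. At the first point, either $v_i\ge1/4$, or else $|v_i|<1/4$ and (4.4) gives $v_{i+1}\ge1/4$. At the second point, both $v_i$ and $v_{i+1}$ are at most $-1/4$. This contradicts Lemma 4.1.

Next, (4.4) shows that $|v_i-(i-k\sigma)|\le i/100$ for $i\le\min\{\iota,k\}$. Combining this with Part 2 of Lemma 4.2, we obtain for each $j\le r$:

- if $\omega=4t_j$, then $\sigma\le0.52$, and so $\iota\le0.53k+1$;
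- if $\omega=8t_j$, then $\sigma\ge0.73$, and so $\iota\ge0.72k-1/4$.

Since $k\ge25$, these values of $\iota$ differ by at least $k/10+1$. A polygonal path in $\mathcal N(\beta)$ between the two levels therefore has at least $k/10$ interior vertices.

By Part 1 of Lemma 4.2, central points with a sufficiently large parameter have $\omega>8t_1$. At the solution, $\omega=0$. A path between them first reaches the levels
$$8t_1>4t_1>8t_2>4t_2>\dots>8t_r>4t_r$$
in this order, and it remains in $\mathcal N(\beta)$ until it reaches the last of them. It therefore has at least $rk/10=k^3/10$ interior vertices. □

The neighborhoods grow with $\beta$, so the example for $\beta=1$ also serves for all smaller widths. For each fixed $\beta>0$, the worst case over monotone problems thus lies between constant multiples of $n^{3/2}$ and $n^{3/2}\log n$.

### 4.3 $P$ Matrices

The convergence theorem of [4] covers every $P$ matrix. Theorem 3.3 does not extend to this class.

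**Theorem 4.4** *Let $0<\beta<2n-2$. There is an LCP of order $n$ with a $P$ matrix such that every polygonal path in $\mathcal N(\beta)\cup S$ from a central point with sufficiently large parameter to the solution has at least $2^{n-\beta/2-2}$ segments.*

**Proof** Put $m=\lfloor\beta/2\rfloor+1$ and $N=n-m\ge1$. Define the positive constants
$$\kappa=\tfrac12\big(\sqrt2-\sqrt{\beta/m}\big),\qquad E=2^{1-N},\qquad G=\frac{600N(2\sqrt\beta+1)}{\kappa E}.$$
With $t_j=1+2^{1-j}$, consider the pairs $(\xi,\eta)\in\mathbb R^{2m}$ and $(x,y)\in\mathbb R^{2N}$ related by
$$\eta=\xi,\qquad y=Ux-\omega e+t,\qquad\text{where }\ \omega:=G\,e^T\xi/m.$$
The matrix is triangular with unit diagonal, so it is a $P$ matrix. The solution has $(\xi,x)=0$.

Averaging the inequalities $\psi_{\tau^2}(\xi_i,\xi_i)\le2\xi_i-\sqrt2\,\tau$ shows that $\omega\ge G\kappa\tau$ on $\mathcal N(\beta)$. At points of $\mathcal N(\beta)$ with $\omega\le3$, inequality (2.1) therefore gives
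$$|\rho_j|\le(2\sqrt\beta+1)\tau\le E/(200N).$$

Define $\phi_1(\omega)=\omega-2$ and $\phi_{j+1}=2^{-j}-|\phi_j|$. By (4.1), such points satisfy $|u_N-\phi_N(\omega)|\le E/100$. By induction on $j$, the function $\phi_j$ is affine between consecutive nodes
$$3-i\,2^{2-j},\qquad0\le i\le2^{j-1},$$
and takes the values $\pm2^{1-j}$ alternately at these nodes.

Central points with a sufficiently large parameter have $\omega>3$. Consider the part of a path that begins at its last visit to $\omega=3$ and ends at its next visit to $\omega=1$. This part lies in $\mathcal N(\beta)\cap\{1\le\omega\le3\}$. At its first visits to the $2^{N-1}+1$ nodes of $\phi_N$, the value of $u_N$ is alternately at least $E/4$ and at most $-E/4$. By Lemma 4.1, there is a vertex between any two consecutive visits. The path thus has at least $2^{N-1}\ge2^{n-\beta/2-2}$ interior vertices. □

## 5 Concluding Remarks

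On the linear programs of [1], the interior neighborhoods require exponentially many segments, while the Burke–Xu neighborhood of the same central path requires only $O(n^{3/2}\log n)$ for fixed $\beta$. Hence no argument that only counts segments in $\mathcal N(\beta)$ can give a superpolynomial lower bound for monotone problems started on the central path.

Our construction uses $z^*$, and we do not know whether a smoothing method can find a comparably short path without it. For interior neighborhoods of linear programs, the method of [2] matches the straight line complexity up to a polynomial factor. A counterpart for $\mathcal N(\beta)$ would solve monotone problems from a central start in a number of steps polynomial in $n$ alone. For linear programming itself, a strongly polynomial algorithm has recently been announced in [14]; our results do not rely on it.

Two quantitative questions also remain. The bounds of Theorems 3.3 and 4.3 differ by a factor of $\log n$ for fixed $\beta$, and by more when $\beta$ grows with $n$. Moreover, the example in Theorem 4.3 is not a linear program, so the correct exponent for linear programs may be smaller than $3/2$.
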